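# Smooth Almost Global Synchronization to a Prescribed Periodic Orbit Without Knowledge of the Network: The Case of Fixed Rooted Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that one smooth oscillator can synchronize on every fixed directed graph with a spanning tree. We construct a time-invariant $C^\infty$ protocol with 18 states per agent. The agents share a nominal frequency and receive controller states from their neighbors, but have no identifiers and no bound on the network size. On each such graph, a prescribed synchronous periodic orbit is asymptotically stable in the full state space. It attracts almost every initial condition, controller states included, and the phases converge exponentially. Adding a local integral action, which uses the agent's own state, synchronizes double integrators with constant matched and unmatched disturbances to any smooth periodic waveform. We also prove that the full state cannot be made exponentially stable. Every finite-dimensional anonymous $C^1$ protocol whose synchronous orbit is exponentially stable on all these graphs has stable rotating waves on all long bidirectional rings. A merely continuous variant of our protocol does achieve both exponential stability and almost global convergence.

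**Index Terms.** Multi-agent systems, synchronization, directed networks, periodic orbits, matched and unmatched disturbances.

## I. Introduction

Many networks must agree on an oscillation rather than on a constant. Power converters and distributed clocks are standard examples. For agreement on a constant, one linear law works on every directed graph with a spanning tree [2], [3]. It is natural to ask for a law with the same scope when the target is a periodic orbit.

Romero and Navarro-Alarcon [1] took a step in this direction for double integrators with unmatched disturbances. To avoid discontinuous designs, they use a smooth integral action that synchronizes the agents to a periodic motion. Their gain conditions depend on the Laplacian, and their mean-field dynamics is a harmonic oscillator. The final amplitude is therefore set by the initial conditions and the disturbances, and no individual orbit is attracting.

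Once the orbit is required to attract, a topological difficulty appears. The phases may wind around a long cycle of the graph while all neighbors nearly agree. Such *twisted states* are stable in the Kuramoto model [4], [5], and analogous states obstruct gradient protocols on multiply connected manifolds [6]. Directed graphs also produce rotating patterns [7], [8]. An agent in a long twisted ring receives almost the same signals as an agent in a synchronized one. Hence the feedback that stabilizes synchrony tends to stabilize the twist as well.

Several remedies are known. Reshaped couplings give almost global synchronization on undirected graphs, provided that a bound on the number of agents is available [4], [9], [10]. Planar oscillators with prescribed amplitude synchronize under gain conditions that involve the network [11]. Gossip and stochastic resetting cover rooted digraphs, but use jumps and a permanent source of randomness [4], [12].

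The closest result is that of Scardovi, Sarlette and Sepulchre [13], in which each phase follows an auxiliary vector that performs linear consensus. That protocol is smooth and graph independent, and it also covers time-varying graphs. However, it has a continuum of synchronized motions, indexed by the modulus of the auxiliary vector, and none of them is asymptotically stable. Arbitrarily small persistent perturbations can drive this modulus to zero, where the phases are uncoupled. To our knowledge, it has been open whether a smooth graph-independent protocol can make a single periodic orbit both asymptotically stable and almost globally attractive.

This paper settles that question for fixed graphs and a common nominal frequency. Its contributions are the following.

- We give a $C^\infty$ protocol, based on exchanged controller states, that has both properties on every digraph with a spanning tree.
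- We use it to synchronize double integrators with constant matched and unmatched disturbances to a prescribed waveform. No gain depends on the graph.
- We prove that no finite-dimensional anonymous $C^1$ protocol achieves the same with exponential stability of the full state, whereas a continuous one does.

The design switches smoothly between Kuramoto coupling and the law of [13]. Uniting a local and a global controller is a classical idea [14], as is the use of a monotone adaptive parameter [15]. The new element is a detector that turns an arbitrarily slight persistent twist into a signal of fixed size, although its own zero state is asymptotically stable. The negative result uses the master stability function [16] and is related to the theory of long waves in reaction–diffusion equations [17].

Section II states the problem and two lemmas. Section III proves the results. An example and the conclusions follow in Sections IV and V.

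*Notation.* $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\jmath=\sqrt{-1}$. "Null" and "almost every" refer to Lebesgue measure. Positive constants $C,c,\mu$ may change from line to line. We fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,1]$ and $\sigma=1$ on $[2,\infty)$. We put $\psi(x)=e^{-1/x^2}$, with $\psi(0)=0$, so that $\psi(x)\le\min\{1,|x|\}$.

## II. Problem Formulation

Agent $i\in\{1,\dots,N\}$ receives information from a set $\mathcal N_i$ of other agents. We put $a_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$ and $a_{ij}=0$ otherwise.

**Assumption 1.** The graph is fixed and has a *root*, that is, an agent from which all others can be reached along directed paths.

A *protocol* consists of a space $Z$, which is a finite product of circles and lines, and maps $F_0,F_1,\dots$ defining

$$\dot z_i=F_{|\mathcal N_i|}\big(z_i;(z_j)_{j\in\mathcal N_i}\big),\qquad z_i\in Z. \tag{1}$$

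It is anonymous: each $F_d$ is symmetric in its last $d$ arguments. We require a nonconstant periodic function $\gamma$ with $\dot\gamma=F_d(\gamma;\gamma,\dots,\gamma)$ for all $d$. The *synchronous orbit* is $\Gamma_N=\{(\gamma(t),\dots,\gamma(t)):t\in\mathbb R\}$. It is *exponentially stable* if all solutions starting near it satisfy

$$\operatorname{dist}(z(t),\Gamma_N)\le Ce^{-\mu t}\operatorname{dist}(z(0),\Gamma_N).$$

The constants and the neighborhood may depend on the graph.

We use two lemmas. The first is a standard averaging estimate, cf. [3].

**Lemma 1.** Let $\dot x_i=\sum_{j=1}^n c_{ij}(t)(x_j-x_i)$, with continuous $c_{ij}\in[0,\bar c]$. Suppose that at each time the edges with $c_{ij}\ge\underline c>0$ contain a spanning tree. Then the intervals $[\min_i x_i,\max_i x_i]$ are nested, and their length decays exponentially, with constants depending only on $n,\underline c,\bar c$.

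*Proof.* Nesting is immediate. Normalize the initial interval to $[0,1]$. Both $x$ and $1-x$ are nonnegative solutions, and such solutions satisfy $\dot x_i\ge-n\bar c\,x_i+c_{ij}x_j$. Mark $i$ as *high* if $x_i(0)\ge1/2$, and as *low* otherwise.

In each unit interval, some tree is present for a total time of at least $n^{-n}$. Take a mark of its root. Unless all nodes have this mark, an edge of the tree leads from a node with it to a node without it. Give the mark to that node too. By time $n$, one mark is carried by all nodes.

The differential inequality gives $\delta>0$, depending only on $n,\underline c,\bar c$, such that $x_i(n)\ge\delta$ at high nodes and $x_i(n)\le1-\delta$ at low nodes. The length has thus contracted by the factor $1-\delta$, and the argument can be repeated. ∎

The second lemma concerns a slowed linear flow of Stepanoff type [18]. Put

$$\varphi(\alpha)=\sum_{k=1}^3(1-\cos\alpha_k),\qquad(\varpi_0,\dots,\varpi_4)=(0,1,\sqrt2,\sqrt3,\sqrt5).$$

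Let $\Phi_t$ be the flow of $\dot\alpha_k=\varpi_k\varphi(\alpha)$, $k=1,\dots,4$, on $\mathbb T^4$, and let $I(\alpha)=\cos\alpha_4$.

**Lemma 2.** For $l=0,\dots,\ell$, let $T_l:[0,\infty)\to[0,\infty)$ be nondecreasing, unbounded and 1-Lipschitz, and let $J_l\subset(-1,1)$ be a nonempty open interval. For almost every $(\nu_l,\alpha^l)_l\in([1,3]\times\mathbb T^4)^{\ell+1}$, there are arbitrarily long time intervals throughout which

$$I\big(\Phi_{\nu_lT_l(t)}(\alpha^l)\big)\in J_l\qquad\text{for all }l.$$

*Proof.* As a function of three variables, $\varphi$ has a single zero, which is nondegenerate. Hence $d\alpha/\varphi$ normalizes to an invariant probability $\mathbb P$. Outside a null set, the orbits of $\Phi$ are those of an irrational linear flow, so $\mathbb P$ is ergodic.

Fix an integer $R$. Let $E_l$ be the set of $\alpha$ with $I(\Phi_s\alpha)\in J_l$ for all $s\in[0,3R]$. It is open and contains equilibria, so $\mathbb P(E_l)>0$. By Birkhoff's theorem, for almost every $\alpha^l$ the times $s$ with $\Phi_s\alpha^l\in E_l$ have density $\mathbb P(E_l)$. Fix such points $\alpha^l$.

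In any subinterval of $[1,3]$, the fraction of $\nu_l$ with $\Phi_{\nu_lT_l(t)}\alpha^l\in E_l$ then tends to $\mathbb P(E_l)$ as $t\to\infty$. Consider the open set of vectors $\nu$ for which these inclusions hold simultaneously at some $t$. It fills at least the fraction $\prod_l\mathbb P(E_l)$ of every box, so it has full measure by the Lebesgue density theorem. For these $\nu$, the interval $[t,t+R]$ has the required property. Finally, intersect over $R$. ∎

**Problem statement.** Find one smooth protocol such that, on every graph satisfying Assumption 1, $\Gamma_N$ is (i) asymptotically stable and (ii) attracts almost every point of $Z^N$. Use it to synchronize the systems

$$\dot x_i=y_i+d_i,\qquad\dot y_i=u_i+\bar d_i, \tag{2}$$

with unknown constants $d_i,\bar d_i$, to a prescribed waveform of frequency $\omega>0$.

## III. Main Result

### A Smooth Graph-Independent Protocol

The state of agent $i$ consists of $\theta_i\in\mathbb T$, complex numbers $w_i,h_{i0},\dots,h_{i4}$, and real numbers $n_i,m_i,b_i,g_i,p_i$. We write

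$$h_{ik}=s_{ik}e^{\jmath\alpha_{ik}},\qquad r_i=s_{i4},\qquad I_i=\cos\alpha_{i4},\qquad\varrho_i=(g_i^2+p_i^2)^{1/2},$$

with $s_{ik}\ge0$. We call $r_i$ the *level* and $I_i$ the *label* of the agent. Let $\chi$ be either $\psi$ or the constant $1$, and put

$$\Lambda(u,s)=\chi(s)\,[\,2\sigma(2u/s)-1\,].$$

Thus $\Lambda=\chi(s)$ when $s\le u$, and $\Lambda=-\chi(s)$ when $s\ge2u$.

The protocol has three parts. The *oscillator*, with $\eta_i=\sigma(b_i-1)$, is

$$\begin{aligned}
\dot\theta_i&=\omega+(1-\eta_i)\sum_ja_{ij}\sin(\theta_j-\theta_i)+\eta_i\operatorname{Im}(w_ie^{-\jmath\theta_i}),\\
\dot w_i&=\jmath\omega w_i+(1-\eta_i)(e^{\jmath\theta_i}-w_i)+\eta_i\sum_ja_{ij}(w_j-w_i),\\
\dot n_i&=3\eta_i-\tanh n_i .
\end{aligned} \tag{3}$$

With $\zeta_i=10e^{n_i}w_ie^{-\jmath\theta_i}$, the local disagreement $D_i$ is defined by

$$\begin{aligned}
Q_i&=1-\sigma(\operatorname{Re}\zeta_i+\operatorname{Im}\zeta_i)\,\sigma(\operatorname{Re}\zeta_i-\operatorname{Im}\zeta_i),\\
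D_i&=Q_i+\sum_{j\in\mathcal N_i}|e^{\jmath\theta_j}-e^{\jmath\theta_i}|^2 .
\end{aligned}$$

The *detector* is

$$\begin{aligned}
\dot m_i&=-m_i+\tfrac12\sum_ja_{ij}m_j+D_i,\\
\dot h_{ik}&=[\Lambda(m_i,s_{ik})+\jmath\varpi_kV_i]\,h_{ik},\qquad k=0,\dots,3,\\
\dot h_{i4}&=[\Lambda(m_i,r_i)+2\chi(r_i)P_i+\jmath\varpi_4V_i]\,h_{i4},
\end{aligned} \tag{4}$$

where

$$\begin{aligned}
P_i&=\sum_{j\in\mathcal N_i}\sigma\Big(\frac{10r_j}{r_i}\Big)\,\sigma\Big(\frac{I_i-I_j}{r_i}\Big),\\
V_i&=(2+\cos\alpha_{i0})\,\varphi(\alpha_{i1},\alpha_{i2},\alpha_{i3})\,\sigma\Big(\frac{4r_i}{m_i}\Big)\,\psi(m_i)\prod_{k=0}^3\psi(s_{ik}).
\end{aligned}$$

The *supervisor*, with $\tau_i=5\sigma\big(128(D_i+r_i^2)\big)$, is

$$\begin{aligned}
\dot b_i&=[\tau_i+\sigma(b_i)m_i^2](6-b_i)-[1-\sigma(b_i)+\psi(p_i)]\,b_i+5\sum_{j\in\mathcal N_i}\sigma(b_j-b_i),\\
\dot g_i&=\Lambda(b_i,\varrho_i)\,g_i,\qquad\dot p_i=[\Lambda(b_i,\varrho_i)-\sigma(b_i)m_i^2]\,p_i .
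\end{aligned} \tag{5}$$

Whenever a factor is undefined, another factor of the same product vanishes, and the product is set to zero. On $\Gamma_N$ the phases are equal, $w_i=e^{\jmath\theta_i}$, and all other states are zero.

For $b_i\le2$, (3) is the Kuramoto model, and for $b_i\ge3$ it is the law of [13]. The term $P_i$ lets an agent multiply the level of a neighbor with a *smaller* label. Labels cannot increase all the way around a cycle, so this amplification cannot sustain itself. A slight twist, however, keeps the labels moving and requires a long path. When the labels increase along that path, the last level becomes large and triggers the supervisor. The ratio $p_i/g_i$ remembers past triggers, even while $p_i$ and $g_i$ tend to zero.

**Proposition 1.** Consider (3)–(5) on any graph satisfying Assumption 1.

(a) For $\chi=\psi$, the protocol is $C^\infty$ and forward complete. The orbit $\Gamma_N$ is asymptotically stable and attracts almost every initial condition. Along every attracted solution, all $\theta_i(t)-\omega t$ converge exponentially to a common $\theta_*$.

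(b) For $\chi\equiv1$, the protocol is continuous and has unique, forward complete solutions. The stability and convergence statements of (a) hold, and $\Gamma_N$ is moreover exponentially stable.

*Proof.* We treat both cases together. After passing to a rotating frame, we may take $\omega=0$.

A nonempty set $U$ of agents is *closed* if $\mathcal N_i\subset U$ for all $i\in U$. A closed set evolves autonomously, contains a root, and has a spanning tree. We call it *aligned* at time $t$ if all numbers $e^{\jmath\theta_i}$ and $w_i$, $i\in U$, lie in one open half-plane whose boundary passes through $0$.

*Step 1: regularity.* On bounded sets, each derivative of $\sigma(2u/|h|)$ is bounded by a power of $1/|h|$. A term of $P_i$ vanishes unless $r_j\ge r_i/10$, so its derivatives are bounded by powers of $1/r_i$. Likewise, the derivatives of $\sigma(4r_i/m_i)$ and $\cos\alpha_{ik}$ are bounded by powers of $1/|m_i|$ and $1/s_{ik}$. In case (a), each of these expressions is multiplied by $\psi$ of the corresponding variable. Since $\psi$ is flat at zero, the vector field is $C^\infty$. In case (b), the remaining singular factors are bounded and multiply a vanishing variable, so the field is continuous.

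The quantity $\max\{1,\max_i|w_i|\}$ is nonincreasing. The $D_i$ are bounded, and hence so are the $m_i$. The $s_{ik}$ are bounded because $P_i=0$ for $r_i\ge2$. The largest $b_i$ cannot increase above $6$, and

$$\dot b_i\ge-b_i\quad\text{when }b_i\le0. \tag{6}$$

Thus $b_i$, $\dot b_i$ and $\varrho_i$ are bounded. Since $|\dot n_i|\le4$, solutions exist for all $t\ge0$.

Each of $h_{ik},g_i,p_i$ solves a scalar homogeneous linear equation with bounded coefficient. It is therefore either identically zero or never zero. For each pattern of zeros the equations are smooth, which gives uniqueness in case (b).

Let $\mathcal G$ be the set on which none of these variables vanishes. It is open, invariant and of full measure. The time-$t$ map is a diffeomorphism of $\mathcal G$ onto an open subset. On $\mathcal G$,

$$\frac{p_i(t)}{g_i(t)}=\frac{p_i(0)}{g_i(0)}\exp\Big(-\int_0^t\sigma(b_i)m_i^2\,ds\Big). \tag{7}$$

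*Step 2: the detector does not sustain itself.* Let $U$ be closed. Suppose that $|m_i(t)|\le Me^{-\mu t}$ and $s_{ik}(0)\le M$ on $U$, with $\mu\le1$. We claim that $s_{ik}\le CM$ and $s_{ik}\to0$, and that $s_{ik}\le CMe^{-\mu t/2}$ in case (b).

For $k\le3$, this holds because $\dot s_{ik}=-\chi(s_{ik})s_{ik}$ whenever $s_{ik}\ge2|m_i|$.

For the levels, agents with $r_i\equiv0$ can be ignored. Since $|\dot I_i|\le C|m_i|$, for $t\ge t_0$ both $|m_i(t)|$ and $|I_i(t)-I_i(t_0)|$ are at most $\epsilon=CMe^{-\mu t_0}$. Write $j\prec i$ if $I_j(t_0)<I_i(t_0)$. If $r_i\ge2\epsilon$, only neighbors $j\prec i$ contribute to $P_i$. Hence

$$\dot r_i=-\chi(r_i)r_i\quad\text{whenever}\quad r_i\ge\max\Big\{2\epsilon,\;10\max_{j\prec i}r_j\Big\}.$$

Induction along the acyclic relation $\prec$ gives

$$r_i(t)\le10^N\max\Big\{2\epsilon,\max_{j\in U}r_j(t_0)\Big\},\qquad\limsup_{t\to\infty}r_i(t)\le2\cdot10^N\epsilon .$$

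Taking $t_0=0$ gives the bound, and letting $t_0\to\infty$ gives convergence. In case (b), the same induction allows $r_j(t_0)$ to be replaced by $e^{-(t-t_0)}r_j(t_0)$. The choice $t_0=t/2$ then gives the exponential estimate.

*Step 3: local stability.* Start at a small distance $\delta$ from $\Gamma_N$, not necessarily in $\mathcal G$. In a fixed neighborhood of $\Gamma_N$ we have $\eta_i=Q_i=\tau_i=0$ and $\dot b_i=-(1+\psi(p_i))b_i$.

While the solution stays there, Lemma 1 bounds the phase differences by $C\delta e^{-\mu t}$. A bound of the same form follows for $|w_i-e^{\jmath\theta_i}|$, $|n_i|$, $|m_i|$ and $|b_i|$. The estimates of Step 2 control the $s_{ik}$. They also control $\varrho_i$, since $\dot\varrho_i\le-\chi(\varrho_i)\varrho_i$ for $\varrho_i\ge2|b_i|$.

The distance to $\Gamma_N$ is thus at most $C\delta$. For small $\delta$, the solution never leaves the neighborhood and converges to $\Gamma_N$. In case (b), all these estimates are exponential.

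*Step 4: alignment implies convergence.* Let a closed set $U$ be aligned at some time, along a solution in $\mathcal G$. We show that its state converges to $\Gamma_{|U|}$.

Put $\beta_i=\arg w_i$, and rotate so that all $\theta_i,\beta_i$ lie in $[-a,a]$ with $a<\pi/2$. Then

$$\begin{aligned}
\dot\theta_i&=(1-\eta_i)\sum_ja_{ij}\sin(\theta_j-\theta_i)+\eta_i|w_i|\sin(\beta_i-\theta_i),\\
\dot\beta_i&=\frac{1-\eta_i}{|w_i|}\sin(\theta_i-\beta_i)+\eta_i\sum_ja_{ij}\frac{|w_j|}{|w_i|}\sin(\beta_j-\beta_i).
\end{aligned}$$

The angles remain in $[-a,a]$. By (3), $\min\{\cos a,\min_i\operatorname{Re}w_i\}$ is nondecreasing, so the $|w_i|$ stay away from zero.

Call $\theta_i$ the *head* of agent $i$ if $\eta_i\le1/2$, and call $\beta_i$ the head otherwise. With weights bounded below, the other angle of the agent follows its head, and the head follows an angle of its parent in a spanning tree. Lemma 1 therefore applies to the $2|U|$ angles. They converge exponentially to one value, which we take to be $0$.

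Next, put $Y_i=e^{n_i}\operatorname{Re}w_i$, which is positive for large $t$. Since $\dot n_i\ge3\eta_i-1$,

$$\dot Y_i\ge\eta_iY_i+(1-\eta_i)(e^{n_i}\cos\theta_i-2Y_i).$$

We have $\liminf n_i\ge0$, so eventually $e^{n_i}\cos\theta_i\ge0.9$. Then $\dot Y_i\ge\min\{Y_i,0.1\}$ whenever $Y_i\le0.4$, and eventually $Y_i\ge0.4$. Thus $|\zeta_i|\ge4$ and $\arg\zeta_i\to0$, which gives $Q_i=0$ for large $t$.

It follows that $D_i$ and $m_i$ decay exponentially. By Step 2, $h_{ik}\to0$, and so eventually $\tau_i=0$. By (7), $p_i/g_i$ has a nonzero limit.

Let $B=\max_{i\in U}\limsup b_i$ be attained at $i$, and suppose that $B>0$. For large $t$, whenever $b_i>\max\{0,B-\frac12\}$, the sum in (5) vanishes and

$$\dot b_i\le6m_i^2-\psi(p_i)b_i. \tag{8}$$

Since $m_i^2$ is integrable, $b_i$ cannot return to $B$ after a late dip of fixed size. Hence $b_i\to B$. For large $t$ we then have $\frac{d}{dt}\ln\varrho_i\ge-m_i^2$ whenever $\varrho_i\le B/2$. So $\varrho_i$, and with it $|p_i|$, stays away from zero. This contradicts (8).

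Together with (6), this proves $b_i\to0$. Finally, $\varrho_i$, $n_i$ and $w_i-e^{\jmath\theta_i}$ tend to zero.

*Step 5: a dichotomy.* It remains to show that the points of $\mathcal G$ from which the whole network is never aligned form a null set. Consider such a solution.

Let $U$ be a maximal closed set that is aligned at some time, or $U=\emptyset$ if there is none. Among the remaining agents, choose a strongly connected component $S$ that receives information only from $W=U\cup S$. Then $W$ is closed and never aligned.

If $Q_i<1$, then $w_i\ne0$ and its angle with $e^{\jmath\theta_i}$ is less than $\pi/4$. Hence $W$ would be aligned if all its $D_i$ were small enough. Since $D_i\to0$ on $U$, we obtain $\sum_{i\in S}D_i\ge c$ for large $t$.

The system matrix of $(m_i)_{i\in S}$ is Hurwitz, Metzler and irreducible, so its exponential is entrywise positive for $t>0$. The input from $U$ tends to zero. Therefore

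$$\liminf_{t\to\infty}m_i(t)>0,\qquad i\in S. \tag{9}$$

Suppose that some $i\in S$ has $b_i\ge2$ at arbitrarily late times. Since $\dot b_i$ is bounded, the integral in (7) diverges and $p_i\to0$. For large $t$ and $2\le b_i\le5$,

$$\dot b_i\ge m_i^2-5\psi(p_i)\ge c .$$

Hence eventually $b_i\ge5$. If $j\in S$ and $i\in\mathcal N_j$, then $\dot b_j\ge5-4$ whenever $b_j\le2$. The same argument therefore applies to $j$, and then to all of $S$. Consequently, one of the following holds for all large $t$:

- **(H)** $\eta_i=1$ for all $i\in S$;
- **(L)** $-1\le b_i<2$, and hence $\eta_i=0$, for all $i\in W$.

We show that each case occurs only on a null set. There are finitely many choices of $U$, of $S$ and of the path used below, so we fix them. Preimages of null sets under the time-$t$ maps, $t\in\mathbb N$, are null in $\mathcal G$. We may therefore assume that any finite list of properties that hold eventually holds from $t=0$.

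*Step 6: case (H).* On $S$, the $w_i$ obey a linear consensus equation that does not involve the phases of $S$. They converge to a common $w_*$. If $U\ne\emptyset$, then $w_*$ is the limit on $U$, and $|w_*|=1$. If $U=\emptyset$, then $w_*$ is a fixed weighted average of the $w_i(0)$, which is nonzero outside a null set.

Let $w_*\ne0$. Each solution of $\dot\theta=\operatorname{Im}(w_i(t)e^{-\jmath\theta})$ tends to $\arg w_*$ or to its antipode. At most one tends to the antipode, because two solutions near it separate exponentially at large times. By Fubini's theorem, outside a null set all phases tend to $\arg w_*$. Then $W$ becomes aligned, which is excluded.

*Step 7: case (L).* If $D_i+r_i^2\ge1/64$ and $b_i\le2$, then $\dot b_i\ge20-4=16$. Since $b_i$ stays in $[-1,2)$,

$$\text{no }i\in W\text{ has }D_i+r_i^2\ge1/64\text{ throughout an interval of length }1/4. \tag{10}$$

The phases on $W$ obey the Kuramoto equations, and their differences change at rate at most $2$. By (10), the phase distance along every edge is therefore at most $\pi/3$.

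Differentiating, we see that the $\dot\theta_i$ obey a linear consensus equation with weights $a_{ij}\cos(\theta_j-\theta_i)\ge a_{ij}/2$. By Lemma 1, they converge exponentially to a common value. Hence all phase differences converge. So do $w_ie^{-\jmath\theta_i}$, $n_i$, $D_i$ and $m_i$. The limits satisfy $m_i^*\ge D_i^*$.

In the limit, some agent $i_0\in W$ is at phase distance at least $\pi/2$ from a root. Otherwise, the phases would enter an open half-circle and synchronize by Lemma 1, and $W$ would become aligned.

Take a simple path from the root to $i_0$, numbered backwards as $\cdots\to i_1\to i_0$. The limiting distances along its edges sum to at least $\pi/2$. For some $\ell\ge0$, the edge entering $i_\ell$ thus carries a distance of at least $\frac\pi2\,2^{-\ell-1}$. The corresponding chord is at least $2^{-\ell-1}$, so

$$m^*_{i_\ell}\ge D^*_{i_\ell}\ge4^{-\ell-1}.$$

In particular $i_\ell\in S$. Since $U$ is closed, all of $i_\ell,\dots,i_0$ belong to $S$.

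Put $R_l=\frac12\,4^{-l-1}$. By (4) and (9), $\liminf s_{ik}\ge m_i^*>0$ for $i\in S$ and all $k$. We may thus assume that, for all $t\ge0$,

$$r_{i_\ell}\ge R_\ell,\qquad\sigma(4r_i/m_i)=1\quad(i\in S).$$

The angles $\alpha_i=(\alpha_{i1},\dots,\alpha_{i4})$ of these agents are then

$$\alpha_i(t)=\Phi_{\nu_iT_i(t)}(\alpha_i(0)),\qquad\nu_i=2+\cos\alpha_{i0},\qquad T_i(t)=\int_0^t\psi(m_i)\prod_{k=0}^3\psi(s_{ik})\,ds .$$

Each $\nu_i$ is constant, and each $T_i$ is nondecreasing, unbounded and 1-Lipschitz.

In case (L), the variables $\theta_i,w_i,n_i,m_i,s_{i0},\dots,s_{i3}$, $i\in W$, obey a closed system. Hence *the functions $T_i$ do not depend on the initial angles $\alpha_{ik}(0)$.* Fix all initial data other than these angles on the path. Choose intervals $J_l\subset(-1,1)$ with $\inf J_l-\sup J_{l+1}\ge2R_l$, which is possible because $\sum_l2R_l\le1/3$. By Lemma 2 and Fubini's theorem, outside a null set there are arbitrarily long time intervals on which

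$$I_{i_l}-I_{i_{l+1}}\ge2R_l,\qquad0\le l<\ell .$$

On such an interval, $r_{i_{l+1}}\ge R_{l+1}$ and $r_{i_l}\le R_l$ imply $P_{i_l}\ge1$, and hence

$$\dot r_{i_l}\ge\chi(r_{i_l})\,r_{i_l}.$$

Along the given solution, these levels are bounded away from zero on $[0,\infty)$. So $r_{i_{\ell-1}},\dots,r_{i_0}$ successively reach $R_{\ell-1},\dots,R_0$, within a time that does not depend on the interval. They stay at or above these values until the interval ends.

On a long enough interval, $r_{i_0}\ge R_0=1/8$ thus holds for a time $1/4$. This contradicts (10). Hence case (L) also occurs only on a null set.

Almost every solution therefore becomes aligned, and it converges to $\Gamma_N$ by Step 4. The exponential convergence of the phases follows from Step 3. ∎

The disturbed double integrators are now handled by a local integral action. As in the unmatched design of [1], each agent uses its own $x_i$ and $y_i$.

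**Corollary 1.** Let $f:\mathbb T\to\mathbb R$ be smooth. Under Assumption 1, consider (2) in closed loop with (3)–(5), $\chi=\psi$, and

$$\begin{aligned}
u_i&=\omega^2f''(\theta_i)-3\big(y_i-\omega f'(\theta_i)\big)-3\big(x_i-f(\theta_i)\big)-\hat\delta_i,\\
\dot{\hat\delta}_i&=x_i-f(\theta_i).
\end{aligned}$$

For all constants $d_i,\bar d_i$, the closed loop has an asymptotically stable periodic orbit that attracts almost every initial condition. Along each attracted solution, $x_i(t)-f(\omega t+\theta_*)\to0$ exponentially, with the same $\theta_*$ for all agents.

*Proof.* Put $\tilde x_i=x_i-f(\theta_i)$, $\tilde y_i=y_i+d_i-\omega f'(\theta_i)$ and $\tilde\delta_i=\hat\delta_i-3d_i-\bar d_i$. Then

$$\begin{aligned}
\dot{\tilde\delta}_i&=\tilde x_i,\\
\dot{\tilde x}_i&=\tilde y_i-f'(\theta_i)(\dot\theta_i-\omega),\\
\dot{\tilde y}_i&=-\tilde\delta_i-3\tilde x_i-3\tilde y_i-\omega f''(\theta_i)(\dot\theta_i-\omega).
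\end{aligned}$$

This is a linear system with characteristic polynomial $(\lambda+1)^3$, and it does not feed back into (3)–(5). Its input vanishes on $\Gamma_N$ and decays exponentially along every solution attracted to $\Gamma_N$. Proposition 1 gives the claim. ∎

### An Obstruction to Exponential Stability

In the smooth protocol, the states $h_{ik},g_i,p_i$ decay more slowly than any exponential. Our second result shows that a loss of exponential stability is unavoidable, whatever the dimension of the agents and whatever they exchange. We scale time so that $\gamma$ has least period $1$.

**Proposition 2.** Consider a protocol (1) with $F_2$ of class $C^1$. Suppose that $\Gamma_N$ is exponentially stable on every strongly connected digraph with $|\mathcal N_i|=2$ for all $i$. Then there is $\epsilon_0>0$ such that, for all integers $N,q$ with $0<|q|\le\epsilon_0N$, the bidirectional ring of $N$ agents has an exponentially stable periodic orbit

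$$z_i(t)=\phi(\Omega t+iq/N). \tag{11}$$

These orbits differ from $\Gamma_N$ and from each other.

*Proof.* *Step 1: directed graphs force phase diffusion.* Let $A(t)$ be the derivative of $F_2$ in its first argument at $(\gamma;\gamma,\gamma)$. By symmetry, the other two partial derivatives have a common value $B(t)/2$. For $u\in\mathbb C$, let $M(u)$ be the monodromy matrix of $\dot\xi=(A+uB)\xi$, and let $\rho(u)$ be its spectral radius.

On the circulant graph with $\mathcal N_i=\{i+a,i+b\}$, the variational equation splits into these equations with $u=(\varsigma^a+\varsigma^b)/2$, where $\varsigma^N=1$. Exponential stability passes to the variational equation modulo the direction of the orbit. Hence $1$ is an algebraically simple eigenvalue of $M(1)$, its other eigenvalues lie in the open unit disk, and $\rho(u)<1$ for $\varsigma\ne1$.

Take $N$ prime and $a,b$ distinct and nonzero. These graphs are strongly connected, and the resulting values of $u$ are dense in the closed unit disk. Thus $\rho\le1$ on that disk. The spectral radius of a holomorphic matrix function is subharmonic [19], so the maximum principle gives $\rho<1$ in the open disk. The bidirectional ring of four agents gives $\rho(-1)<1$. Therefore

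$$\rho(u)<1\qquad\text{for }-1\le u<1. \tag{12}$$

Near $u=1$, let $e^{\lambda(u)}$ be the simple eigenvalue with $\lambda(1)=0$. The function $\lambda$ is analytic, is real for real $u$, and has negative real part inside the disk. A zero of order two or more at $1$ would give a positive real part in some inward direction. Hence

$$\lambda'(1)>0. \tag{13}$$

*Step 2: existence of the waves.* With $\epsilon=q/N$, (11) is a solution if $\phi$ is 1-periodic and

$$\Omega\phi'=F_2\big(\phi;\phi(\cdot-\epsilon),\phi(\cdot+\epsilon)\big). \tag{14}$$

Let $C^k_{\rm p}$ be the space of 1-periodic $C^k$ functions. We regard (14) as an equation in $C^0_{\rm p}$ for $\Omega$ and $\phi-\gamma\in C^1_{\rm p}$, subject to $\int_0^1(\phi-\gamma)^\top\gamma'\,ds=0$.

As an operator from $C^1_{\rm p}$ to $C^0_{\rm p}$, the shift is norm continuous in $\epsilon$. So the equation and its derivative in $(\phi,\Omega)$ are jointly continuous. At $(\phi,\Omega,\epsilon)=(\gamma,1,0)$, this derivative is

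$$(v,\nu)\mapsto v'-(A+B)v+\nu\gamma'.$$

It is invertible on the constrained space, because the multiplier $1$ is algebraically simple. For small $\epsilon$, the implicit function theorem gives solutions $(\phi_\epsilon,\Omega_\epsilon)$ depending continuously on $\epsilon$.

Being $C^1$ close to $\gamma$, $\phi_\epsilon$ is injective on $\mathbb R/\mathbb Z$. The lag between neighbors is therefore the fraction $q/N$ of the least period. This distinguishes the orbits.

*Step 3: spectrum.* In the time $s=\Omega_\epsilon t$, the variational equation along (11) is

$$\xi_i'=A_\epsilon(s+i\epsilon)\xi_i+B^-_\epsilon(s+i\epsilon)\xi_{i-1}+B^+_\epsilon(s+i\epsilon)\xi_{i+1}. \tag{15}$$

Its coefficients are real and 1-periodic, and they tend uniformly to $A$, $B/2$, $B/2$ as $\epsilon\to0$. Define $\mathcal A(\epsilon,\kappa):C^1_{\rm p}\to C^0_{\rm p}$ by

$$\mathcal A(\epsilon,\kappa)v=-v'+A_\epsilon v+e^{-\jmath\kappa}B_\epsilon^-v(\cdot-\epsilon)+e^{\jmath\kappa}B_\epsilon^+v(\cdot+\epsilon).$$

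This family is norm continuous and analytic in $\kappa$, and $\mathcal A-\lambda$ is Fredholm of index zero. For real $\kappa$, pairing the eigenvalue equation with $v$ in $L^2$ bounds the real parts of all eigenvalues uniformly.

Consider eigenvalues with $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\pi$, for $\kappa\in[-\pi,\pi]$. At $\epsilon=0$ they are Floquet exponents of $A+(\cos\kappa)B$. By (12), the only one is $\lambda=0$ at $\kappa=0$, and it is algebraically simple.

By compactness, for small $\epsilon$ such eigenvalues can occur only near $(\lambda,\kappa)=(0,0)$. There the spectrum is a single algebraically simple eigenvalue $\lambda_\epsilon(\kappa)$, which is analytic in $\kappa$ and jointly continuous. It has three properties.

- Differentiating (14) gives $\lambda_\epsilon(0)=0$, with eigenfunction $\phi_\epsilon'$.
- Since the coefficients are real, $\operatorname{Re}\lambda_\epsilon$ is even in real $\kappa$.
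- Since $\lambda_0(\kappa)=\lambda(\cos\kappa)$, (13) and Cauchy's formula give $\operatorname{Re}\lambda_\epsilon''(\kappa)<0$ near $(\epsilon,\kappa)=(0,0)$.

Hence $\operatorname{Re}\lambda_\epsilon(\kappa)<0$ for small real $\kappa\ne0$, in a neighborhood independent of $\epsilon$. For all $|\epsilon|\le\epsilon_0$, the only eigenvalue in the region considered is thus the simple one at $\lambda=\kappa=0$.

*Step 4: Floquet multipliers.* On the solution space of (15), define the commuting operators

$$(\mathcal P\xi)_i(s)=\xi_i(s+1),\qquad(\mathcal R\xi)_i(s)=\xi_{i+1}(s-\epsilon).$$

They satisfy $\mathcal R^N=\mathcal P^{-q}$. Let $e^\lambda$ be an eigenvalue of $\mathcal P$, with $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\pi$. On its eigenspace, $\mathcal R$ is diagonalizable, with eigenvalues $e^{\jmath\kappa-\lambda\epsilon}$ where $e^{\jmath\kappa N}=1$. A joint eigenvector has the form

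$$\xi_i(s)=e^{\lambda s+\jmath\kappa i}v(s+i\epsilon),\qquad\mathcal A(\epsilon,\kappa)v=\lambda v .$$

By Step 3, $\lambda=0$, and the eigenspace is spanned by $\xi^0_i(s)=\phi_\epsilon'(s+i\epsilon)$.

Suppose that $\mathcal P\xi=\xi+\xi^0$ for some solution $\xi$. Then $\mathcal R\xi-\xi$ is a multiple of $\xi^0$, and $\mathcal R^N=\mathcal P^{-q}$ gives $\mathcal R\xi=\xi-\epsilon\xi^0$. The function $\xi-s\xi^0$ is invariant under both shifts, so its components are $v(s+i\epsilon)$ for some $v\in C^1_{\rm p}$. Substitution in (15) gives $\mathcal A(\epsilon,0)v=\phi_\epsilon'$. This contradicts algebraic simplicity.

The multiplier $1$ is therefore simple, and all others lie in the open unit disk. By the Andronov–Witt theorem, the orbit (11) is exponentially stable. ∎

**Corollary 2.** No $C^1$ protocol (1) makes $\Gamma_N$ exponentially stable and almost globally attractive on all graphs satisfying Assumption 1. The statement becomes false if "$C^1$" is weakened to "continuous with unique solutions", or if "exponentially" is weakened to "asymptotically".

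*Proof.* On a long ring, the basin of an orbit (11) is a nonempty open set disjoint from the basin of $\Gamma_N$. The second sentence is Proposition 1. ∎

**Remark 1.** The state $z_i$ in Proposition 2 may include the plant. Taking $d_i=\bar d_i=0$, the obstruction applies to every anonymous, graph-independent, time-invariant, finite-dimensional $C^1$ controller for (2).

**Remark 2.** A compact asymptotically stable set of a smooth system has a smooth strict Lyapunov function [20]. In Proposition 1(a), solutions starting near $\Gamma_N$ therefore remain near it under sufficiently small persistent perturbations of all the equations. The margin may depend on the graph. The neutrally stable orbits of [1] and [13] do not have this property.

**Remark 3.** "Almost every" includes the controller states, which must be initialized generically, for instance by a single random draw. The set where all $h_{ik}$ vanish, for example, is invariant, and the detector is disabled on it. We prove no useful bound on the time needed to reach alignment, which may be extremely long.

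## IV. An Example

We illustrate the mechanism analytically. No numerical study is reported.

Take a bidirectional ring with $N=1000$ in the twisted state $\theta_i=\omega t+2\pi i/N$, with $w_i=e^{\jmath\theta_i}$ and $n_i=b_i=0$. This state is stable for the Kuramoto model. Here

$$D_i=8\sin^2(\pi/N)\approx7.9\cdot10^{-5},$$

far below the trigger threshold $1/128$. Set $m_i=2D_i$, which is its equilibrium value.

If all agents start with the same small $h_{ik}$, the labels remain equal, $P_i=0$, and the twist persists. This is one of the exceptional solutions.

For almost every choice of the angles $\alpha_{ik}(0)$, the outcome is different. Since $D_i\ge4^{-7}$, the argument of Step 7 applies with $\ell=6$. Once the labels of seven consecutive agents increase with the required gaps for long enough, the level of the last one reaches $1/8$. The supervisor is thus triggered, although no agent has seen a phase difference larger than $0.36^\circ$.

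## V. Conclusions

A single smooth time-invariant protocol makes a prescribed periodic orbit asymptotically stable and almost globally attractive on every fixed digraph with a spanning tree. The agents need a common frequency and their neighbors' controller states, but no global information. With a local integral action, the protocol synchronizes double integrators under constant matched and unmatched disturbances.

Exponential stability of the full state is compatible with this scope for continuous protocols, and incompatible with it for $C^1$ protocols. We leave open whether the transient can be made polynomial in $N$, and whether exchanging phases alone is enough.

## References

[1] J. G. Romero and D. Navarro-Alarcon, "Robust integral consensus control of multi-agent networks perturbed by matched and unmatched disturbances: The case of directed graphs," arXiv:2310.00262, 2023.

[2] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.

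[3] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. IEEE Conf. Decision and Control*, 2004.

[4] A. Sarlette and R. Sepulchre, "Synchronization on the circle," arXiv:0901.2408, 2009.

[5] D. A. Wiley, S. H. Strogatz and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 2006.

[6] J. Markdahl, "Synchronization on Riemannian manifolds: Multiply connected implies multistable," arXiv:1906.07452, 2019.

[7] G. Sidorenko and J. Thunberg, "Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs," arXiv:2610.28341, 2026.

[8] N. Pouradier Duteil, D. Poyato and D. N. Reynolds, "Graph-induced rotational twisted states in systems of identical oscillators," arXiv:2607.11833, 2026.

[9] E. Mallada and A. Tang, "Synchronization of weakly coupled oscillators: Coupling, delay and topology," arXiv:1303.7248, 2013.

[10] E. Mallada, R. A. Freeman and A. Tang, "Distributed synchronization of heterogeneous oscillators on networks with arbitrary topology," arXiv:1405.6467, 2014.

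[11] M. Colombino, D. Groß, J.-S. Brouillon and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[12] M. U. Javed, J. I. Poveda and X. Chen, "Scalable resetting algorithms for synchronization of pulse-coupled oscillators over rooted directed graphs," arXiv:2006.11856, 2020.

[13] L. Scardovi, A. Sarlette and R. Sepulchre, "Synchronization and balancing on the N-torus," *Systems & Control Letters*, vol. 56, 2007.

[14] C. Prieur, "Uniting local and global controllers with robustness to vanishing noise," *Math. Control Signals Systems*, vol. 14, 2001.

[15] Z. Li, G. Wen, Z. Duan and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[16] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.*, vol. 80, 1998.

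[17] N. Kopell and L. N. Howard, "Plane wave solutions to reaction-diffusion equations," *Stud. Appl. Math.*, vol. 52, 1973.

[18] J. C. Oxtoby, "Stepanoff flows on the torus," *Proc. Amer. Math. Soc.*, vol. 4, 1953.

[19] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.*, ser. 4, vol. 1, 1968.

[20] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, vol. 139, 1969.
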